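# The Strength of Weak Recombination: How Much Diversity Does a Guided Genetic Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned recombination operator tries to keep the better parts of its parents, but it is unreliable. Suppose that it transmits a good feature held by one parent with probability $1/2+\delta$, and drops a feature held by both with probability of order $\delta$. A well-mixed population needs about $1/\delta$ members to benefit from such an operator.

We show that the threshold over all policies is $\Theta(\log^2(1/\delta))$. Above it, recursively nested islands reach the value of an infinite population on any search space, without evaluating the objective, and with a query count independent of the number $n$ of features. Below it, every adaptive policy needs $\Omega(n/\log n)$ queries, even for a linear objective with full feedback. The lower bound rests on a theorem about pedigrees: a breeding schedule that stores $w$ individuals can avoid inbreeding for at most $e^{O(\sqrt w)}$ generations. We also determine the tradeoff between queries and pool size for operators that never drop a shared feature.

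## 1. Introduction

Systems such as FunSearch [14], AlphaEvolve [12] and recursive self-aggregation [20] keep a small pool of solutions and ask a language model to combine its members. Their designers must decide how many solutions to store and which ones to combine. Recursive self-aggregation uses no external evaluator, so all of its progress comes from the operator. Its authors identify loss of diversity as an obstacle.

Brandenberger, Doron-Arad and Mossel [2] introduced the generation–mutation–recombination (GMR) framework to study such systems. They showed that guided operators can greatly accelerate search, and that a large pool can be necessary. These two effects appear in different examples. Their guided example is one-dimensional and needs no diversity. Their diversity bound concerns parity learning, where recombination is XOR and knows nothing about the objective.

This leaves open how much diversity is needed to exploit guidance itself. Population genetics suggests an answer. In a population of size $w$, an advantage $\delta$ acts for about $w$ generations before variation is lost, so the total gain is about $\delta w$. This is Robertson's limit to selection [13]. But a policy, unlike a natural population, can set candidates aside, return to them, and rerun a stretch of evolution. We determine what this freedom is worth.

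### Our Contribution

We measure a candidate by the fraction of $n$ hidden tests that it passes. The only assumption on recombination is a small advantage $\delta$ on each test separately.

**Weak recombination can be boosted.** One policy, which ignores all feedback, turns this advantage into a constant gain in every such framework. It uses $O(\delta^{-2})$ queries, which is optimal, and a pool of size $O(\log^3(1/\delta))$. A pool of size $O(\log^2(1/\delta))$ suffices with $O(\delta^{-2-\varepsilon})$ queries.

**A tight tradeoff for lossless operators.** Suppose that features shared by both parents are never lost. For large $n$, the optimal query count with pool size $2\le w\le 1+\ln(1/\delta)$ is $\exp(\Theta(w\,\delta^{-1/(w-1)}))$.

**A diversity threshold for lossy operators.** Our main result concerns operators that lose shared features at a rate comparable to $\delta$. The best gain that a pool of size $w$ can extract from guidance is $\delta e^{\Theta(\sqrt w)}$, until it saturates at a constant. Hence $\Theta(\log^2(1/\delta))$ stored candidates are necessary and sufficient for a query count that does not grow with $n$.

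### Organization

Section 2 gives the model and Section 3 reviews earlier work. Sections 4 and 5 state the first two results. Section 6 states the threshold and proves its lower bound. Sections 7 and 8 contain the remaining proofs, and Section 9 concludes.

## 2. A Formal Model of Guided Recombination

We use the terminology of [2]. A framework has a space $X$ of candidates, an objective $U$, and randomized operators. In round $t$, a policy applies an operator to zero or more earlier candidates and obtains $z_t$. Its value after $T$ queries is
$$V_T^\pi=\mathbb E\max_{t\le T}U(z_t).$$
All operators have unit cost. Other fixed costs affect only constants.

A policy has *live pool size* $w$ if, apart from the round number, it retains only a list of at most $w$ candidates between rounds, and takes all parents from that list. Our lower bounds also allow unlimited additional memory, provided that parents come from the list.

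Fix a constant $\kappa\ge0$. Put
$$\theta=(2+\kappa)\delta,\qquad p_*=\frac{2}{2+\kappa},\qquad h(x,y)=\Big(\frac12+\delta\Big)(x+y)-\theta xy .$$
Thus $h(0,0)=0$, $h(0,1)=h(1,0)=1/2+\delta$ and $h(1,1)=1-\kappa\delta$. Throughout, $\delta>0$ is sufficiently small in terms of the fixed constants. In particular $\theta\le1/2$, so $h$ is increasing in each variable on $[0,1]^2$.

**Definition 1.** A framework is *$(\delta,\kappa,p_0)$-guided* if there are tests $u_1,\dots,u_n:X\to\{0,1\}$ with $U=\frac1n\sum_i u_i$, and operators Gen and Rec, such that for all $i$ and all $x,y\in X$,
$$\mathbb P[u_i(\mathrm{Gen}())=1]\ge p_0,\qquad \mathbb P[u_i(\mathrm{Rec}(x,y))=1]\ge h(u_i(x),u_i(y)).$$

The tests may be unknown to the policy, and their outcomes may be arbitrarily correlated. The number $p_*$ is the positive fixed point of $p\mapsto h(p,p)$. It is the limiting value of an infinite, randomly mating population when the inequality for Rec is tight.

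Our lower bounds use the simplest instance.

**Definition 2.** The *product framework* $\mathfrak G_n(\delta,\kappa)$ has $X=\{0,1\}^n$, tests $u_i(x)=x_i$, and full feedback. Its operators act independently on the coordinates:

- Generation draws a fair bit.
- Mutation redraws a fair bit with probability $\rho$, and otherwise copies its input.
- Recombination outputs $1$ with probability $h(x_i,y_i)$.

The rate $\rho\in[0,1]$ is arbitrary and may depend on $n$ and $\delta$.

**Examples.** The candidates may be programs, the $u_i$ hidden unit tests, and Rec a request to merge two programs. Then $\kappa\delta$ bounds the chance of breaking a test that both programs passed. Uniform crossover corresponds to $\delta=0$. In genetics, $h$ describes biased transmission [11] together with harmful mutation.

## 3. Related Work

### Related models

Limits to selection in a well-mixed population go back to Robertson [13]. Kimura and Crow [7] compared regular mating systems that delay the loss of variation, on time scales polynomial in the population size. Evolutionary graph theory asks whether a fixed spatial structure can amplify selection [9]. Under death–birth updating, it can do so only to a bounded extent [19]. We optimize over all schedules with bounded storage.

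### Related results

Sudholt [18] surveys runtime results on diversity, and Doerr and Zheng [4] give sharp bounds on genetic drift. These concern specific algorithms. The closest bound for all policies is the $\Theta(w+2^{n-w})$ tradeoff for parity in [2].

Our first theorem is an analogue of boosting [16]. Nested populations appear in evolution strategies [5], and our storage pattern of one buffer per level resembles that of Munro and Paterson [10].

The lossless case is related to the coin problem. Our policy adapts the AND–OR amplifiers of [1, 8]. Our lower bound adapts the use of collisions and restrictions by Brody and Verbin [3] and Steinberger [17], and has the form of Rossman's bound for formulas [15]. It also uses the representation of selection by branching lineages [6]. A pool has $2^w$ states on each test, so bounds for branching programs apply directly only with $2^w$ in place of $w$. We know of no earlier result giving the $e^{\Theta(\sqrt w)}$ law.

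## 4. Weak Recombination Can Be Boosted

**Theorem 1.** *Fix $\kappa\ge0$ and $p_0,\eta,\varepsilon\in(0,1)$. For each resource bound below, there is a policy that ignores feedback and achieves $V_T^\pi\ge p_*-\eta$ in every $(\delta,\kappa,p_0)$-guided framework:*

1. *live pool size $O(\log^2(1/\delta))$ and $T=O(\delta^{-2-\varepsilon})$;*
2. *live pool size $O(\log^3(1/\delta))$ and $T=O(\delta^{-2})$.*

*Both policies use $O(\log^2(1/\delta))$ generation queries and no mutation. The implied constants do not depend on $X$ or $n$.*

Theorem 3 shows that neither the value $p_*$ nor the order $\delta^{-2}$ can be improved in general.

**Proof sketch.** Evolve several islands from the same population, one after another, and merge a sample from each. This preserves the expected progress and reduces its variance. Repeating the step gives a longer stretch of evolution with about the original variance, which serves as an island at the next level. After $O(\log(1/\delta))$ levels, the pool follows an infinite population for $\Theta(1/\delta)$ generations. Section 7 gives the details.

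## 5. Lossless Operators: Every Slot Counts

**Theorem 2.** *There are $c,C>0$ such that the following hold for $w=d+1$, $1\le d\le\ln(1/\delta)$ and $n\ge2$.*

1. *A policy with live pool size $w$ achieves $V_T^\pi\ge3/4$ in every $(\delta,0,1/2)$-guided framework, with $T\le\exp(Cd\,\delta^{-1/d})$.*
2. *Every policy with live pool size $w$ that achieves $V_T^\pi\ge3/4$ on $\mathfrak G_n(\delta,0)$ has*
$$T\ge\min\{\exp(cd\,\delta^{-1/d}),\ cn/\ln n\}.$$

In particular, a query count polynomial in $1/\delta$ and independent of $n$ is possible exactly when $w=\Omega(\log(1/\delta))$.

**Proof sketch.** Crossing repeatedly with one stored parent multiplies the advantage by $J$, using one extra slot and a factor $e^{O(J)}$ in queries. For the converse, we bound the gain through the number of inheritance choices that affect the output of the unguided process. We partition these choices into classes, each governed by a process with one slot fewer. Section 8 gives the details.

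## 6. Lossy Operators: The Diversity Threshold

When $\kappa>0$, crossing close relatives destroys more than it gains. Additional queries then cannot replace diversity until there are enough of them to exploit the feedback. The effect of feedback is bounded by
$$\Delta(T,n)=\sqrt{2T\ln T/n}.$$

**Theorem 3 (The value of diversity).** *Fix $\kappa\in(0,2)$. There are $c,C>0$ such that the following hold.*

1. *For all $n,T,w\ge1$, every policy with live pool size $w$ on $\mathfrak G_n(\delta,\kappa)$ satisfies*
$$V_T^\pi\le\min\Big\{\frac12+\delta e^{C\sqrt w},\ \ \frac12+\delta\sqrt{2T},\ \ p_*\Big\}+\Delta(T,n).$$
2. *For every $w\ge C$, a policy with live pool size $w$ and $T\le\delta^{-3}$ achieves*
$$V_T^\pi\ge\frac12+c\min\{1,\delta e^{c\sqrt w}\}$$
*in every $(\delta,\kappa,1/2)$-guided framework.*

Fix a target value strictly between $1/2$ and $p_*$. If $w$ is a sufficiently small multiple of $\log^2(1/\delta)$, reaching the target on $\mathfrak G_n(\delta,\kappa)$ takes $\Omega(n/\log n)$ queries. This is nearly the $O(n)$ cost of hill climbing with $\rho=1/n$ and no recombination. If $w$ is a sufficiently large multiple, Theorem 1 reaches the target in $O(\delta^{-2-\varepsilon})$ queries for every $n$.

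The lower bound follows from a statement that does not mention guidance. A *lineage chain* consists of a finite set of integer nodes, some of them *marked*, and a nonnegative matrix $Q(t,u)$ supported on $u<t$, with row sums at most one. A *walk* moves according to $Q$ and stops with the remaining probability. It includes its starting node. Define:

- the *width* as the maximum over $\tau$ of $|\{u\le\tau: Q(t,u)>0\text{ for some }t>\tau\}|$;
- the *depth* as the maximum, over starting nodes, of the expected number of marked nodes on a walk;
- $F(t)$ as the probability that two independent walks from $t$ share a node other than $t$.

In a pedigree, a walk traces the ancestry of one gene. The width counts stored individuals, and $F$ measures inbreeding.

**Theorem 4 (The lifetime of diversity).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. A lineage chain of width at most $w$, where $w\ge1$, with $F\le1-\varepsilon$ on all marked nodes has depth at most $\exp(C_\varepsilon\sqrt w)$.*

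For small $\varepsilon$, the order $\sqrt w$ is optimal. A better bound would improve part 1 of Theorem 3 and contradict part 2.

### 6.1 Proof of Theorem 3

We prove part 1 here. Part 2 is proved at the end of Section 7.

A *pedigree* is a sequence of nodes, each either a *founder* or a *child* of an ordered pair of earlier nodes. The two parents may coincide. Its width is the largest number, over $\tau$, of nodes $u\le\tau$ with a child after $\tau$. Assign bits $X_t$ in order, using fresh randomness. A founder receives a fair bit, and a child of $(a,b)$ receives $1$ with probability $h(X_a,X_b)$. Let $p_t=\mathbb E X_t$. Let $p(w,T)$ be the largest $p_t$ in any pedigree with at most $T$ nodes and width at most $w$.

**Lemma 1.** *Every policy with live pool size $w$ on $\mathfrak G_n(\delta,\kappa)$ has $V_T^\pi\le p(w,T)+\Delta(T,n)$.*

*Proof.* A *schedule* specifies the operator and the parent indices in each round. There are at most $t^2$ choices in round $t$, and hence at most $T^{3T}$ pairs consisting of a schedule and one of its rounds.

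Run all schedules on a common array of independent uniform variables $\xi_{t,i}\in[0,1]$. Set coordinate $i$ of candidate $t$ to one when $\xi_{t,i}$ is below the prescribed probability. The policy can be run on the same array. Its candidates then equal those of the schedule that it ends up following, which has width at most $w$.

For a fixed schedule, $U(z_t)$ is an average of $n$ independent, identically distributed bits. To bound their mean, condition on which mutations redraw a given coordinate. Each mutation becomes a founder or an exact copy. Identifying a copy with its parent does not increase the width, so the mean is at most $p(w,T)$.

By Hoeffding's lemma, the expected maximum of $N$ such centered averages is at most $\sqrt{\ln N/(2n)}$. Take $N=T^{3T}$. ∎

**Lemma 2.** *For $0\le\kappa<2$ we have $p(w,T)\le\min\{p_*,\frac12+\delta\sqrt{2T}\}$. If also $\kappa>0$, then $p(w,T)\le\frac12+\delta e^{C\sqrt w}$, where $C$ depends only on $\kappa$.*

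*Proof.* In the coupling above, all bits are decreasing functions of the uniform variables. Harris's inequality states that such functions of independent variables are nonnegatively correlated. A child of $(a,b)$ therefore has $p_t\le h(p_a,p_b)$. Since $1/2\le p_*=h(p_*,p_*)$, induction gives $p_t\le p_*$.

Replacing $\kappa$ by zero can only increase the bits. Each child is then the OR of its parents with probability $1/2+\delta$, and their AND otherwise. If these choices were fair, every bit would have mean $1/2$. Their relative entropy with respect to fair choices is at most $4\delta^2T$. Pinsker's inequality gives $p_t\le1/2+\delta\sqrt{2T}$.

For the last bound, write
$$h(x,y)=(1-\theta)\frac{x+y}2+\theta\,\psi(x,y),\qquad \psi(x,y)=\frac12\mathbf 1\{x\ne y\}+p_*\frac{x+y}2\in[0,1].$$
Thus each child independently, with probability $1-\theta$, points to a uniformly chosen parent and copies its bit. Otherwise it has no pointer and draws its bit according to $\psi$. Let $Q(t,u)$ be the probability that $t$ points to $u$. Let $H_t$ be the probability that the parents of $t$ have different bits, and mark $t$ when $H_t>1-p_*$.

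Independent walks from two nodes meet with the same probability that the pointer paths from those nodes merge. Indeed, if we always advance the walk at the larger node, no pointer is used twice before they meet. Merging pointer paths force equal bits. Two independent walks from $t$ choose different parent positions with probability $(1-\theta)^2/2\ge1/8$. Consequently, every marked node satisfies
$$1-F(t)\ge H_t/8\ge(1-p_*)/8.$$
By Theorem 4, the depth $D$ of this chain is $e^{O(\sqrt w)}$.

Let $P=\max_t p_t\ge1/2$. For a child $t$ of $(a,b)$,
$$p_t=\sum_uQ(t,u)p_u+\theta\psi_t,\qquad \psi_t=\frac{H_t}2+p_*\frac{p_a+p_b}2 .$$
Unrolling this identity shows that $p_t$ is the expected payoff at the last node of a walk from $t$, where a founder pays $1/2$ and a child $u$ pays $\psi_u$. Founders and unmarked children pay at most $1/2+p_*(P-1/2)$. The walk ends at a marked node with probability at most $\theta D$. Hence
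$$P-\tfrac12\le p_*\big(P-\tfrac12\big)+\theta D,$$
so $P\le1/2+\theta D/(1-p_*)$. ∎

Lemmas 1 and 2 give part 1 of Theorem 3.

### 6.2 Proof of Theorem 4

There are two possibilities for walks that separate at a marked node. If they often meet after a long separation, then shortening the walks reduces $F$. If they rarely do, then many disjoint walks coexist, and deleting them reduces the width. Either operation preserves a constant fraction of the depth.

Put $\alpha=\varepsilon/64$ and $c=\alpha^4/768$. Say that a chain has *type* $(w,\gamma)$ if its width is at most $w$ and $F\le\gamma$ on its marked nodes.

**Lemma 3.** *Let $m\ge1$ be an integer and let $\gamma\le1-\varepsilon$. If a chain of type $(w,\gamma)$ has depth $D\ge m/c$, then some chain of type $(w,\gamma-c/m)$ or $(w-m,\gamma)$ has depth at least $cD$.*

*Proof.* Set
$$x=\frac{\alpha^3}{384m},\qquad r=\lfloor2\alpha D\rfloor\ge\alpha D\ge\frac1x .$$
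Fix a starting node attaining $D$. The *weight* of a set of marked nodes is the expected number of its members on a walk from this node. We use the following observation.

> (∗) If a set $A$ has weight at least $\beta D$, then a walk from some marked node has, in expectation, at least $\beta r/2$ members of $A$ among its first $r$ marked nodes.

To see this, divide the marked nodes of the walk into consecutive blocks of $r$, the last possibly shorter. The expected number of blocks is at most $D/r+1\le2D/r$. Now apply the Markov property at the first node of each block.

For a marked node $t$, take two independent walks from $t$. If they share no other node, put $J_t=0$. Otherwise, let $u<t$ be their largest common node below $t$, and let $J_t$ count the marked nodes of the first walk above $u$. Call $t$ *hot* if
$$\mathbb E\min\{J_t,r\}\ge xr.$$

**Case 1: the hot nodes have weight at least $D/2$.** Multiply the row of $Q$ at every marked node by $1-1/r$. Then keep marks only on the hot nodes. The width does not increase.

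The new walks are the old walks, stopped early at random. Two of them meet only if the old walks meet and the first survives $J_t$ extra chances to stop. At a hot node, $F$ therefore decreases by at least
$$\mathbb E\big[1-(1-1/r)^{J_t}\big]\ge\tfrac12\,\mathbb E\min\{J_t/r,1\}\ge x/2\ge c/m .$$
By (∗), the new depth is at least $(r/4)(1-1/r)^{r-1}\ge r/12\ge cD$.

**Case 2: the hot nodes have weight less than $D/2$.** Call a marked node *short* if a walk from it has at most $2r$ marked nodes with probability greater than $\varepsilon/4$. A visit to a short node is among the last $2r$ marked visits with probability greater than $\varepsilon/4$. The short nodes therefore have weight at most $8r/\varepsilon\le D/4$. Call the marked nodes that are neither hot nor short *usable*. They have weight at least $D/4$.

*Step 1: a distribution on branches.* By (∗), there is a walk $W$, started at a marked node, whose marked nodes $Y_1>Y_2>\cdots$ satisfy
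$$\mathbb E|I|\ge r/8,\qquad I=\{i\le r: Y_i\text{ exists and is usable}\}.$$
Let $\tau$ be the last of $Y_1,\dots,Y_r$ that exists.

Given $W$, sample a *branch* by choosing $i\in\{1,\dots,r\}$ uniformly and running a fresh walk from $Y_i$, if $Y_i$ exists. The branch is *valid* if $i\in I$, it shares only $Y_i$ with $W$, and it has at least $r$ marked nodes below $\tau$. Conditionally on $W$, let $a(W)$ be the probability that a branch is valid. Let $b(W)$ be the probability that two independent branches are both valid and share a node.

*Step 2: many branches are valid.* Condition on $W$ up to a usable node $Y_i$. The branch from $Y_i$ and the continuation of $W$ are independent walks from $Y_i$. With probability at least $\varepsilon-2(\varepsilon/4)$, they share only $Y_i$ and both have more than $2r$ marked nodes.

By symmetry, on half of this event the $(r+1)$st marked node of the branch is below the $(r+1)$st marked node of the continuation. The latter is $Y_{i+r}<\tau$, so the branch is valid. Thus
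$$\mathbb E\,a(W)\ge\frac18\cdot\frac\varepsilon4=2\alpha .$$

*Step 3: valid branches rarely meet.* Two branches have the same index with probability $1/r\le x$. Consider indices $i<i'$, and condition on $W$ up to a usable node $Y_i$. Follow $W$ from $Y_i$, switching to the second branch if $Y_{i'}$ is reached. This is a walk from $Y_i$, independent of the first branch.

If both branches are valid and meet, then this walk first meets the first branch below $Y_{i'}$. That event has probability at most $\mathbb P[J_{Y_i}>i'-i]$. Since $Y_i$ is not hot, these probabilities sum over $i'$ to at most $xr$. Hence
$$\mathbb E\,b(W)\le x+\frac2{r^2}\cdot r\cdot xr=3x .$$
We have $\mathbb P[a(W)\ge\alpha]\ge\alpha$ and $\mathbb P[b(W)>6x/\alpha]\le\alpha/2$. We can therefore fix $W$ with $a(W)\ge\alpha$ and $b(W)\le6x/\alpha$.

*Step 4: disjoint paths.* For a valid branch, consider its $r$th marked node below $\tau$. Let $\sigma<\tau$ be a median of this node, conditional on validity. Call a valid branch *near* if this node is at least $\sigma$, and *far* if it is at most $\sigma$. Each event has probability at least $\alpha/2$. Two independent branches, each conditioned on one of these events, meet with probability at most
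$$\frac{24x}{\alpha^3}=\frac1{16m}.$$

Draw $2m$ independent far branches. The expected number of intersecting pairs is at most $m/8$. The probability that an independent near branch meets their union has expectation at most $1/8$. By Markov's inequality, there is an outcome in which these quantities are at most $m$ and $1/2$, respectively.

Delete one branch from each intersecting pair and keep $m$ of the rest. We obtain $m$ disjoint far branches whose union a near branch avoids with probability at least $1/2$.

*Step 5: the smaller chain.* Let $V'$ consist of the nodes in $[\sigma,\tau)$ that lie on none of these $m$ paths. Restrict $Q$ and the marks to $V'$. This only stops walks earlier, so $F$ does not increase.

For $\sigma\le\tau'<\tau$, each of the $m$ paths steps from a node above $\tau'$ to a node at most $\tau'$. The endpoints of these steps are $m$ distinct nodes outside $V'$, all counted in the old width at $\tau'$. At every other $\tau'$, the new count is zero. The new width is thus at most $w-m$.

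With probability at least $\alpha/4$, an unconditioned branch is near and avoids the deleted paths. Starting from its first node below $\tau$, it then visits $r$ marked nodes without leaving $V'$. By the Markov property at that first node, the new depth is at least $\alpha r/4\ge cD$. ∎

To prove Theorem 4, take $m=\lceil\sqrt w\rceil$ and apply Lemma 3 as long as the depth is at least $m/c$. The width parameter can decrease at most $w/m\le m$ times. The parameter $\gamma$ can decrease at most $m/c$ times, because a chain of positive depth has a marked node. The original depth is therefore at most
$$(m/c)\,c^{-(m+m/c)}\le\exp(C_\varepsilon\sqrt w).\qquad∎$$

## 7. Proof of Theorem 1: Nested Islands

Fix positive integers $m$, $g$ and $2\le R\le K$, with $K$ dividing $m$. The following procedures transform a list of $m$ candidates.

**Procedure $\mathrm{Evolve}_0$.** Repeat $g$ times: replace the list by $m$ children, choosing all parents independently and uniformly from the list.

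**Procedure $\mathrm{Evolve}_\ell$, for $\ell\ge1$.** Repeat $R$ times:

1. Run $\mathrm{Evolve}_{\ell-1}$ independently $K$ times, one run after another, each starting from the current list.
2. When a run ends, keep $m/K$ independent uniform samples from its output.
3. After all $K$ runs, replace the current list by the $m$ kept candidates.

$\mathrm{Evolve}_L$ makes $mg(RK)^L$ queries. It stores two lists per level, so its live pool has size at most $2m(L+1)$. Its position in the recursion is determined by the round number.

**Reduction to one bit.** Fix a test $u_i$. Attach to each candidate $z$ an auxiliary bit that is at most $u_i(z)$. Given the past, let this bit equal one with probability exactly $p_0$ for a generated candidate. For a child, let the probability be exactly $h$ of its parents' auxiliary bits. Since $h$ is increasing, Definition 1 lets us construct these bits inductively by randomly changing some ones to zeros.

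For a policy that ignores feedback, it suffices to bound the auxiliary bits from below. The *frequency* of a list is the mean of its auxiliary bits. Put
$$f(p)=p(p_*-p),\qquad \tau_\ell=\theta gR^\ell,\qquad a_0=\frac gm,\qquad a_\ell=\frac RK\,a_{\ell-1}+\frac Rm .$$
Then $h(p,p)=p+\theta f(p)$. On $[0,1]$ we have $|f|\le1$ and $|f'|\le2$.

**Lemma 4.** *Suppose that $\tau_L\le1$. On a list of frequency $p$, the output frequency $P$ of $\mathrm{Evolve}_L$ satisfies*
$$\operatorname{Var}P\le2a_L+8\tau_L^2,\qquad |\mathbb EP-p-\tau_Lf(p)|\le\tau_L\Big(15\tau_L+2\sum_{\ell\le L}a_\ell\Big).$$

*Proof.* Let $s_\ell=\sqrt{a_\ell}+2\tau_\ell$ and $e_\ell=\sum_{i\le\ell}(2\tau_i+s_i^2)$, with $e_{-1}=0$. We prove by induction that the output at level $\ell$ satisfies
$$|\mathbb EP-p|\le\tau_\ell,\qquad \operatorname{Var}P\le s_\ell^2,\qquad |\mathbb EP-p-\tau_\ell f(p)|\le\tau_\ell e_\ell .$$

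Let $N$ be the number of repetitions at this level, which is $g$ or $R$. Let $P_0=p,P_1,\dots,P_N$ be the successive frequencies, and let $d_j$ be the conditional mean of $P_{j+1}-P_j$ given the past. Directly for $\ell=0$, and by induction otherwise,
$$|d_j|\le\frac{\tau_\ell}N,\qquad \Big|d_j-\frac{\tau_\ell}Nf(P_j)\Big|\le\frac{\tau_\ell}N\,e_{\ell-1}.\tag{1}$$
The conditional variance of $P_{j+1}$ is at most $1/m$ for $\ell=0$, and at most $s_{\ell-1}^2/K+1/m$ otherwise.

Thus $P_j-p$ is a martingale plus a term of absolute value at most $\tau_\ell$. For $\ell=0$, the martingale has standard deviation at most $\sqrt{a_0}$. For $\ell\ge1$, its standard deviation is at most
$$\sqrt{(R/K)s_{\ell-1}^2+R/m}\le\sqrt{a_\ell}+2\tau_{\ell-1}\le\sqrt{a_\ell}+\tau_\ell .$$
This proves the first two assertions for every $P_j$. It follows that $\mathbb Ef(P_j)=f(\mathbb EP_j)-\operatorname{Var}P_j$ is within $2\tau_\ell+s_\ell^2$ of $f(p)$. Summing (1) proves the third assertion.

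Finally, $s_\ell^2\le2a_\ell+8\tau_\ell^2$. Summing the geometric series gives $e_L\le15\tau_L+2\sum_{\ell\le L}a_\ell$. ∎

**Parameters.** Let $\Lambda=\lceil\log_2(1/\delta)\rceil$, and let $B$ be a large integer constant.

- For part 1, fix $R$ with $\log_R(R+1)\le1+\varepsilon$. Take $K=R+1$, $g=1$ and $m=BRK\Lambda$. Then $a_\ell\le RK/m$.
- For part 2, take $R=K=2$, $g=\Lambda$ and $m=4B\Lambda^2$. Then $a_\ell=(\Lambda+2\ell)/m$.

Let $L$ be the largest level with $\tau:=\tau_L\le1/\Lambda$. Then $\tau>1/(R\Lambda)$ and $L+1\le\Lambda$. In both cases, $a_\ell\le1/(B\Lambda)$ for all $\ell\le L$.

We may assume that $p_0\le p_*$. Put $t_0=\ln(2/\eta)/p_0$. The policy generates $m$ candidates and then applies $\mathrm{Evolve}_L$ successively $J=\lceil t_0/\tau\rceil=O(\Lambda)$ times.

**Value.** Let $P_j$ now denote the frequency after $j$ applications. Set $\zeta=2R/B+15/\Lambda$. By Lemma 4, given the past, $P_{j+1}$ has variance at most $\tau\zeta$ and mean within $\tau\zeta$ of $P_j+\tau f(P_j)$.

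Define $y_0=p_0$ and $y_{j+1}=y_j+\tau f(y_j)$. Since
$$p_*-y_{j+1}=(1-\tau y_j)(p_*-y_j),$$
we have $y_J\ge p_*-e^{-p_0t_0}=p_*-\eta/2$. Summing the biases and the martingale increments gives, for $j\le J$,
$$\mathbb E|P_j-y_j|\le m^{-1/2}+(t_0+1)\zeta+\sqrt{(t_0+1)\zeta}+2\tau\sum_{i<j}\mathbb E|P_i-y_i| .$$
By the discrete Gronwall inequality, $\mathbb E|P_J-y_J|$ is at most $e^{2(t_0+1)}$ times the sum of the first three terms. This is at most $\eta/2$ when $B$ is large and $\delta$ is small.

Thus $\mathbb EP_J\ge p_*-\eta$ for every test. Averaging over the tests and the final list gives $V_T^\pi\ge p_*-\eta$.

**Resources.** The pool has size $O(m\Lambda)$, and there are $m$ generation queries. Since $R^L\le1/(\theta g\Lambda)$, the number $Jmg(RK)^L$ of recombinations is
$$O(\Lambda^2)(\theta\Lambda)^{-2-\varepsilon}=O(\delta^{-2-\varepsilon})$$
in part 1, and
$$O(\Lambda^4)(\theta\Lambda^2)^{-2}=O(\delta^{-2})$$
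in part 2. This proves Theorem 1. ∎

**Proof of Theorem 3, part 2.** Let $f_0=f(1/2)>0$ and $B=\lceil12/f_0\rceil$. Choose the largest $L$ such that
$$12B(L+1)^2\le w\qquad\text{and}\qquad \tau:=\theta2^L\le f_0/60 .$$
Take $g=1$, $R=2$, $K=3$ and $m=6B(L+1)$, so that $\sum_{\ell\le L}a_\ell\le1/B$. Generate $m$ candidates and apply $\mathrm{Evolve}_L$ once. This uses a pool of size at most $w$ and $m(1+6^L)\le\delta^{-3}$ queries. By Lemma 4,
$$\mathbb EP\ge\tfrac12+\tau\big(f_0-1/m-15\tau-2/B\big)\ge\tfrac12+\tau f_0/2 .$$
By maximality, either $\tau>f_0/120$ or $L+2>\sqrt{w/(12B)}$. Both cases give the claimed bound. ∎

**Remark (A single population).** Nesting gives an exponential saving. Let $0<\kappa<2$, and run only $\mathrm{Evolve}_0$ on the product framework, with $\theta m\le(1-p_*)/2$. Put $v_j=\mathbb E P_j(1-P_j)$ and $b_j=\mathbb EP_j-1/2$. Then $v_{j+1}\le(1-1/m)v_j+\theta$, so $v_j\le(1-1/m)^j+\theta m$. Hence
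$$b_{j+1}=b_j+\theta\big(v_j-(1-p_*)\mathbb EP_j\big)\le(1-\kappa\delta)b_j+\theta(1-1/m)^j .$$
The gain $b_j$ therefore never exceeds $\theta m$, however long the population evolves.

## 8. Proof of Theorem 2: The Lossless Tradeoff

### Upper bound

We again use auxiliary bits. Let $J=\delta^{-1/d}\ge e$. Define $\mathrm{Move}_0(x,y)=\mathrm{Rec}(x,y)$. To compute $\mathrm{Move}_{\ell+1}(x,y)$, set $z=x$, repeat $z\leftarrow\mathrm{Move}_\ell(y,z)$ exactly $k_\ell$ times, and return $z$.

By induction, $\mathrm{Move}_\ell$ replaces $y$ while retaining $x$ using $\ell+2$ slots. For $\ell\ge1$, it needs only $\ell+1$ slots if $x$ may be discarded.

Equal input bits are preserved. Let $\alpha_\ell$ be the probability of output $1$ on bits $(1,0)$, and let $\beta_\ell$ be the probability of output $0$ on bits $(0,1)$. Then
$$\alpha_0=\tfrac12+\delta,\quad\beta_0=\tfrac12-\delta,\quad \alpha_{\ell+1}=(1-\beta_\ell)^{k_\ell},\quad\beta_{\ell+1}=(1-\alpha_\ell)^{k_\ell}.$$
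Choose the least $k_\ell$ with $\alpha_{\ell+1}\le e^{-J}$. Inductively, $\beta_\ell\le\min\{\alpha_\ell,1/2\}$ and $\alpha_\ell\ge e^{-J}/2$.

Put $\lambda_\ell=\alpha_\ell/\beta_\ell$. Convexity gives $\ln(1-\alpha_\ell)/\ln(1-\beta_\ell)\ge\lambda_\ell$, and so
$$\lambda_{\ell+1}-1\ge\ln\lambda_{\ell+1}\ge J(\lambda_\ell-1).$$
Since $\lambda_0-1\ge4\delta$, there is a first level $L\in\{1,\dots,d\}$ with $\lambda_L\ge5$. For $\ell<L$ we have $\beta_\ell\ge e^{-J}/10$, and hence $k_\ell\le11Je^J$.

The policy generates $y$. It then repeatedly generates $x$ and sets $y\leftarrow\mathrm{Move}_L(x,y)$. The bit of $y$ is a Markov chain that moves up with probability $\alpha_L/2$ and down with probability $\beta_L/2$. Its stationary mean is at least $5/6$, and after $\lceil8e^J\rceil$ steps its mean is at least $3/4$. The policy uses at most $d+1$ slots and $O(e^J)(11Je^J)^d=e^{O(dJ)}$ queries. ∎

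### Lower bound

A *copy map* between Boolean cubes gives each output coordinate a *source*, which is an input coordinate or a constant. A pair $(\phi^0,\phi^1)$ of copy maps is *simple* if there are sources $s^0,s^1$ with the following property: each output coordinate either has the same source in both maps, or has source $s^0$ in $\phi^0$ and $s^1$ in $\phi^1$. Composing on either side with a fixed copy map preserves simplicity.

A *$w$-slot program* of length $N$ starts from a fixed vector in $\{0,1\}^w$. At step $t$ it applies $\phi_t^{\omega_t}$, where $(\phi_t^0,\phi_t^1)$ is a simple pair on $\{0,1\}^w$ and the $\omega_t$ are independent fair coins. It outputs one bit through a fixed copy map. A coin is *pivotal* if flipping it changes the output. Let $S$ be the number of pivotal coins.

**Lemma 5.** *For integers $1\le j\le q$,*
$$(\mathbb E S^j)^{1/j}\le3j\,(4q)^{w-1}N^{1/q}.$$

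*Proof.* Absorb each step whose two maps agree into a neighboring map. Two coordinate permutations that form a simple pair differ in at most one source, and so are equal. Every remaining step therefore has a map that ignores some input coordinate. Label that map $\phi_t^0$.

We induct on $w$. If $w=1$, a coin can be pivotal only when all later coins equal one. Then $S$ is dominated by a geometric variable of mean two, whose $L^j$ norm is at most $3j$. Also, $S=0$ when $N=0$.

Let $w\ge2$, and set $\omega_0=0$. For $k\ge0$ and $b\in\{0,1\}$, let $A_{k,b}$ consist of the steps $t$ such that
$$(\omega_{t-k-1},\dots,\omega_{t-1})=(0,1,\dots,1)\qquad\text{and}\qquad\lfloor t/(k+1)\rfloor\equiv b\pmod2 .$$
These sets partition the steps, and $\mathbb E|A_{k,b}|\le N2^{-k}$.

Suppose that $t\in A_{k,b}$. Whatever the value of $\omega_t$, no $t'$ with $t<t'\le t+k$ belongs to $A_{k,b}$, because $\omega_{t'-k-1}=1$. The step $t+k+1$ is excluded by parity. This has two consequences.

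First, flipping a coin in $A_{k,b}$ does not change $A_{k,b}$. So, conditionally on this set and on all coins outside it, the coins inside it are independent and fair.

Second, between any two members of $A_{k,b}$ there is a step outside the set whose coin is zero. The map at that step factors, by copy maps, through $w-1$ slots. The initial vector and the output map also factor in this way. The conditioned program is therefore a $(w-1)$-slot program of length $|A_{k,b}|$.

Apply the induction hypothesis conditionally, and then Jensen's inequality, using $j\le q$. The number of pivotal coins in $A_{k,b}$ has $L^j$ norm at most $3j(4q)^{w-2}(N2^{-k})^{1/q}$. The triangle inequality completes the proof, since $2\sum_{k\ge0}2^{-k/q}\le4q$. ∎

Now fix a pedigree of width at most $w$ with at most $T$ nodes, and let $\kappa=0$. Give each child a uniformly chosen *primary* parent position, and independently *flag* it with probability $2\delta$. An unflagged child copies its primary parent, and a flagged child takes the OR of its parents. This realizes $h$.

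Let $X_t^0\le X_t$ be the bits obtained by ignoring all flags. Each has mean $1/2$. Given the founder bits, $X_s^0$ is computed by a $w$-slot program whose coins are the primary choices. Let $S_s$ be its number of pivotal coins.

If $X_s=1$, trace a *witness path* from $s$ to a founder. Move to the primary parent when its bit is one. Otherwise move to the other parent, and call this step a *detour*. A detour requires a flag.

**Lemma 6.** $\ \mathbb P[X_s=1\text{ with exactly }j\text{ detours}]\le(2\delta)^j\,\mathbb E\binom{S_s}{j}$.

*Proof.* Condition on the founder bits. Fix a path $\Gamma$ from $s$ to a founder with bit one, specified by its parent positions. Suppose that it contains $k$ children, and fix a set $I$ of $j$ of them.

For $t\in I$, start from the parent position that $\Gamma$ does not take. Follow primary parents until reaching $\Gamma$ or a founder. Let $y_t$ be one in the first case, and the founder's bit in the second. These bits depend only on primary choices off $\Gamma$.

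Suppose that $\Gamma$ is the witness path and $I$ is its set of detours. Then all $k$ primary choices on $\Gamma$ are determined, and every node of $I$ is flagged. Also $y_t=0$ for all $t\in I$, because all bits on $\Gamma$ equal one and a child's bit is at least that of its primary parent. The probability of this event is thus at most
$$(2\delta)^j\cdot2^{-k}\,\mathbb P[y_t=0\text{ for all }t\in I].$$
The expression after $(2\delta)^j$ is exactly the probability that $\Gamma$ is the path of primary parents from $s$ and that every coin in $I$ is pivotal for $X_s^0$. Sum over $\Gamma$ and $I$. ∎

Suppose that a policy achieves $V_T^\pi\ge3/4$. If $\Delta(T,n)\ge1/8$, then $T\ge cn/\ln n$. Otherwise, Lemma 1 gives a pedigree and a node $s$ with $p_s\ge5/8$. Lemma 2 then gives $T\ge1/(128\delta^2)$.

Put $q=\lceil(\log_2T)/d\rceil$, so that $T\le2^{dq}$. By Lemmas 5 and 6 and the inequality $j^j/j!\le e^j$, for $1\le j\le q$ any given node has a witness path with exactly $j$ detours with probability at most $(6e\delta(8q)^d)^j$.

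A witness path from $s$ with no detours forces $X_s^0=1$. A witness path with at least $q$ detours contains a node whose own witness path has exactly $q$. A union bound over that node gives
$$\frac18\le p_s-\frac12\le\sum_{j=1}^q z^j,\qquad z=6e\delta(16q)^d .$$
Hence $z\ge1/9$, and so $q\ge\delta^{-1/d}/2400$. Since $d\le\ln(1/\delta)\le\log_2T$,
$$\frac{d\,\delta^{-1/d}}{2400}\le dq\le\log_2T+d\le2\log_2T .$$
This proves Theorem 2. ∎

## 9. Discussion and Conclusion

A weakly guided, lossy operator needs diversity, but exponentially less than a single population would suggest. With $w$ stored candidates, a well-mixed population multiplies the operator's advantage by $O(w)$. Nested islands multiply it by $e^{\Theta(\sqrt w)}$, and no schedule does better. The policies of Theorem 1 also give an allocation rule for this model: generate a small initial pool and spend nearly the whole budget on recombination.

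Definition 1 is a modeling assumption that we have not tested on language models. The policies need the parameters of that definition, and their constants are not optimized. The lower bounds show that our guarantees are optimal for the class of guided frameworks, although a particular operator with more structure may need a smaller pool.

One quantitative gap remains. We attain the optimal pool size $O(\log^2(1/\delta))$ with $O(\delta^{-2-\varepsilon})$ queries, and the optimal query count $O(\delta^{-2})$ with a pool of size $O(\log^3(1/\delta))$. We do not know whether one policy can attain both.

## References

1. K. Amano. Bounds on the size of small depth circuits for approximating majority. ICALP, 2009.
2. A. Brandenberger, I. Doron-Arad and E. Mossel. Genetic algorithms with optimization guided operators. arXiv:2606.12279, 2026.
3. J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
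4. B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 2020.
5. M. Herdy. Reproductive isolation as strategy parameter in hierarchically organized evolution strategies. PPSN, 1992.
6. S. Krone and C. Neuhauser. Ancestral processes with selection. *Theoretical Population Biology*, 1997.
7. M. Kimura and J. Crow. On the maximum avoidance of inbreeding. *Genetical Research*, 1963.
8. N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi and S. Venkitesh. A fixed-depth size-hierarchy theorem for AC⁰[⊕] via the coin problem. arXiv:1809.04092, 2018.
9. E. Lieberman, C. Hauert and M. Nowak. Evolutionary dynamics on graphs. *Nature*, 2005.
10. J. Munro and M. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 1980.
11. T. Nagylaki. Evolution of a finite population under gene conversion. *PNAS*, 1983.
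12. A. Novikov et al. AlphaEvolve: A coding agent for scientific and algorithmic discovery. arXiv:2506.13131, 2025.
13. A. Robertson. A theory of limits in artificial selection. *Proceedings of the Royal Society B*, 1960.
14. B. Romera-Paredes et al. Mathematical discoveries from program search with large language models. *Nature*, 2024.
15. B. Rossman. The average sensitivity of bounded-depth formulas. *Computational Complexity*, 2018.
16. R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
17. J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
18. D. Sudholt. The benefits of population diversity in evolutionary algorithms: A survey of rigorous runtime analyses. In *Theory of Evolutionary Computation*, 2020.
19. J. Tkadlec, A. Pavlogiannis, K. Chatterjee and M. Nowak. Limits on amplifiers of natural selection under death-Birth updating. arXiv:1906.02785, 2019.
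20. S. Venkatraman et al. Recursive self-aggregation unlocks deep thinking in large language models. arXiv:2509.26626, 2025.
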